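\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ej}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Active information, coarse symptom classes and a sharp form of Cochran's rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines how much testing bias can be removed from a prevalence estimate when symptoms are recorded in only $S$ classes. Testing probability and infection risk are assumed to increase along an underlying symptom scale, and are otherwise arbitrary. The fraction of the bias that the best classes are guaranteed to remove is found exactly. It depends only on $S$ and on the risk ratio between tested and untested individuals, and it is sharp for every prevalence and testing fraction. In particular, the active information $I_T^+$ due to testing bias can always be reduced to $I_T^+/S$ plus half a bit. When the classes must be chosen without test results, the attainable guarantees are characterized by a delay equation. Halving the active information, up to an additive constant, then takes two classes if its size is known and $\log_2\log(1/\pi)+O(1)$ classes if it is not, where $\pi$ is the testing fraction.
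\end{abstract}

\maketitle

\section{Introduction}

Active information measures the advantage of a search over blind sampling \citep{DM09}. If the two find a target with probabilities $p$ and $p_0$, it equals $\log(p/p_0)$. \citet{HDZR22} regarded voluntary testing as a search for infected individuals, so that $p$ is the prevalence among the tested and $p_0$ the prevalence in the population. They showed that the resulting active information $I_T^+$ is cancelled by reweighting $S$ symptom classes of known sizes, provided that data are missing at random (\textsc{mar}) within each class.

A recorded class, however, merges symptoms of different strengths. The reason for making the correction, that sicker people are more willing to be tested, therefore applies inside each class as well, and some active information survives. It is natural to ask how much of $I_T^+$ can be removed with $S$ classes, and where their boundaries should be placed.

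The classical answer to questions of this kind is due to \citet{C68}, who found for several particular distributions that five classes remove about 90\% of the bias. \citet{RR84} carried this rule over to the propensity score. \citet{ML07} studied the choice of boundaries, and \citet{WZ16} proved consistency under regularity conditions when the number of classes grows. Under monotonicity assumptions, \citet{OV13} and \citet{ZL24} showed that adjusting for a coarsened or mismeasured variable moves an estimate in the right direction. These results do not say how far it must move when $S$ is fixed and the distributions are arbitrary.

In this paper that distance is found exactly, under monotonicity alone (Theorem \ref{T1}). All convex guarantees that can be met without seeing test results are then characterized (Theorem \ref{T2}), and the cost of not knowing the size of $I_T^+$ is determined (Theorem \ref{T4}).

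The proofs reduce the choice of classes to rounding a number downwards to a few thresholds. Problems of that type also occur in pricing. For one threshold and a known mean the solution is that of \citet{CEtAl18}. With no constraint on the mean, \citet{JL26} bounded the loss from $j$ thresholds by $1/(2j)$ and found the exact loss $1/e$ for $j=1$. Here the rounding problem is solved for any number of thresholds and any convex guarantee, using the systematic sampling device of \citet{M49}.

\section{Active information due to testing bias}

Let the population be divided into symptom levels $r=0,\ldots,M-1$, where $M$ is arbitrary. Level $r$ holds a fraction $\rho_r>0$ of the $N$ individuals and has prevalence $p_{0r}$. Its members are tested independently with probability $\pi_r$, whatever their infection status. The population is called \emph{ordered} if
\begin{equation}\label{ord}
0<\pi_0\le\cdots\le\pi_{M-1}\le 1,\qquad 0\le p_{00}\le\cdots\le p_{0,M-1}\le 1.
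\end{equation}
All quantities below refer to the limit $N\to\infty$. The testing fraction is $\pi=\sum_r\rho_r\pi_r$, and level $r$ makes up a fraction $\tilde\rho_r=\rho_r\pi_r/\pi$ of the tested. The population prevalence, the testing prevalence and the active information due to testing bias are
\[
p_0=\sum_r\rho_rp_{0r},\qquad p=\sum_r\tilde\rho_rp_{0r},\qquad I_T^+=\log\frac{p}{p_0}.
\]
It is assumed throughout that $\pi<1$ and $p>0$. Logarithms are natural unless a base is shown.

A convenient scale for the bias is
\begin{equation}\label{a}
a=\frac{p-p_0}{(1-\pi)p}=1-\frac{p_U}{p}\in[0,1],
\end{equation}
where $p_U=(p_0-\pi p)/(1-\pi)$ is the prevalence among the untested. Thus $1/(1-a)$ is the risk ratio between tested and untested individuals, and $e^{-I_T^+}=1-(1-\pi)a$.

Let also
\begin{equation}\label{w}
z_r=\sum_{l\ge r}\rho_l,\qquad y_r=\sum_{l\ge r}\tilde\rho_l,\qquad w_r=\frac{1-z_r/y_r}{1-\pi}.
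\end{equation}
The score $w_r$ is the value that $a$ would have for a disease affecting precisely the levels $l\ge r$. It does not involve test results. Since $\pi y_r/z_r$ is the testing rate among these levels, \eqref{ord} gives $0=w_0\le\cdots\le w_{M-1}\le1$.

\section{Active information after a coarse bias correction}

A \emph{grouping} is a partition of the levels into at most $S$ classes $B_s$, where $S\ge2$. It is an \emph{interval grouping} if each class consists of consecutive levels. Write $\rho(B)=\sum_{r\in B}\rho_r$, and similarly for $\tilde\rho$. The \textsc{mar} estimator of \citet{HDZR22} weights the positive test rate of each class by $\rho(B_s)$. By the law of large numbers, this estimator and its expected value converge to
\begin{equation}\label{pbar}
\bar p_0=\sum_s\rho(B_s)\sum_{r\in B_s}\frac{\tilde\rho_r}{\tilde\rho(B_s)}\,p_{0r}.
\end{equation}
The active information left after correction is $I^+=\log(\bar p_0/p_0)$. It is nonnegative, by Chebyshev's sum inequality within each class. On the scale of \eqref{a}, the size of the correction is
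\begin{equation}\label{Delta}
\Delta=\frac{p-\bar p_0}{(1-\pi)p}.
\end{equation}
Consequently $\Delta/a$ is the fraction of the bias that is removed, and the active information due to bias correction is $I_C^+=I^+-I_T^+=\log[1-(1-\pi)\Delta]$.

For $\lambda>0$ and independent uniform variables $U_1,U_2,\ldots$ on $(0,1)$, put
\begin{equation}\label{h}
h_\lambda(t)=\sum_{n\ge0}\lambda^nP(U_1+\cdots+U_n\le t).
\end{equation}
This function vanishes for $t<0$ and satisfies $h_\lambda(t)=1+\lambda\int_{t-1}^th_\lambda$ for $t\ge0$. It is familiar from the queue with constant service times \citep{E09}. Solving the equation on successive unit intervals gives
\begin{equation}\label{H}
H_S(\lambda):=h_\lambda(S-1)=\sum_{j=0}^{S-2}\frac{[-\lambda(S-1-j)]^j}{j!}\,e^{\lambda(S-1-j)}.
\end{equation}
Finally, let
\begin{equation}\label{Gamma}
\Gamma_S(a)=\sup_{\lambda>0}\frac{a-1/H_S(\lambda)}{\lambda}.
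\end{equation}

\begin{teo}\label{T1}
(a) Every ordered population has an interval grouping with $\Delta\ge\Gamma_S(a)$, that is, with
\[
I^+\le I_T^++\log\left[1-(1-\pi)\Gamma_S(a)\right].
\]
(b) For all $\pi,p,a\in(0,1)$ and $\eta>0$, there is an ordered population with these values of $\pi$, $p$ and $a$ in which every grouping, interval or not, has $\Delta\le\Gamma_S(a)+\eta$. If $p$ is not prescribed, the population can be chosen so that also $\pi_r\ge\pi-\eta$ for all $r$.
\end{teo}

The guaranteed fraction is therefore exactly $\Gamma_S(a)/a$. By the last statement, it does not improve if testing probabilities are required to stay away from zero.

\begin{cor}\label{C1}
Every ordered population has an interval grouping with
\begin{equation}\label{half}
I^+\le\frac{I_T^+}{S}+\frac12\log2.
\end{equation}
The coefficient $1/S$ cannot be lowered for any $S$, and the constant cannot be lowered for $S=2$.
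\end{cor}

\begin{ej}[One question about symptoms]
For $S=2$, $H_2(\lambda)=e^\lambda$. The best yes-or-no question is guaranteed to remove a fraction $1/(1+\lambda)$ of the bias, where $(1+\lambda)e^{-\lambda}=a$. By \eqref{half}, it halves the active information up to half a bit, however large $I_T^+$ is.
\end{ej}

\begin{remark}[Comparison of two groups]
The ratio $\Delta/a$ is also the fraction of the difference $p-p_U$ that is removed by standardizing the tested to the class distribution of the untested. This is the setting of Cochran's rule. Moreover, the proof of part (a) does not use $p_{0r}\le1$. It applies to any nonnegative outcome whose mean increases with $r$.
\end{remark}

\section{Classes chosen without test results}

Symptom classes usually have to be fixed before test results are available. A \emph{blind rule} chooses a grouping, possibly at random, from the design $(\rho_r,\pi_r)_r$ alone. For such a rule $I^+=\log(E\bar p_0/p_0)$, where the expectation is over the random choice.

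For a finite set $C\subset[0,1]$ of thresholds, let
\[
\fl{v}_C=\max\{c\in C\cup\{0\};\ c\le v\}.
\]
The grouping \emph{generated} by $C$ places two levels in the same class when their values of $\fl{w_r}_C$ agree. It is an interval grouping with at most $|C|+1$ classes.

A \emph{guarantee} is a continuous, convex and nondecreasing function $g$ on $[0,1]$ with $g(0)=0$. Put $G(x)=\max\{v\in[0,1];\ g(v)\le x\}$ for $x\ge0$, and let $f_g$ be the largest solution of
\begin{equation}\label{delay}
f(t)=G\left(\int_{t-1}^tf(s)\,ds\right)\quad(t\ge0),\qquad f(t)=0\quad(t<0).
\end{equation}
Its existence is shown in the Appendix.

\begin{teo}\label{T2}
Fix $\pi,p\in(0,1)$ and a guarantee $g$. There is a blind rule with at most $S$ classes such that $E\Delta\ge g(a)$, in every ordered population with these values of $\pi$ and $p$, if and only if
\[
f_g(S-1)=1.
\]
In that case the thresholds $f_g(U),f_g(U+1),\ldots,f_g(U+S-2)$, with $U$ uniform on $(0,1)$, generate a rule that meets the guarantee in all ordered populations.
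\end{teo}

\begin{ej}[Linear guarantees]\label{Elin}
For $g(a)=(a-1/H_S(\lambda))_+/\lambda$, Lemma \ref{L3} below shows that the thresholds are $h_\lambda(U+j)/H_S(\lambda)$, $j=0,\ldots,S-2$. They give
\begin{equation}\label{lin}
E\Delta\ge\frac{a-1/H_S(\lambda)}{\lambda}.
\end{equation}
Hence a blind rule attains the bound of Theorem \ref{T1} once $\lambda$ is tuned to $a$. In the worst case, knowing all the prevalences $p_{0r}$ is worth no more than knowing the single number $I_T^+$.
\end{ej}

\begin{ej}[A quadratic guarantee]
For $g(a)=\kappa a^2$, equation \eqref{delay} gives $f_g(t)=\min\{1,t/(2\kappa)\}$ on $[0,1]$. Two classes therefore suffice exactly when $\kappa\le1/2$. A single uniformly distributed threshold removes, on average, at least a fraction $a/2$ of the bias, with no tuning.
\end{ej}

\section{Asymptotics}

Let $\Phi_S(I)$ be the supremum, over ordered populations with $I_T^+=I$, of the smallest $I^+$ that a grouping achieves.

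\begin{teo}\label{T3}
(a) For fixed $S$, as $I\to\infty$,
\[
\Phi_S(I)=\frac IS+\log\frac S{S-1}+\frac1S\log\frac{S-1}{S!}+o(1).
\]
(b) For fixed $a\in(0,1)$, as $S\to\infty$,
\[
1-\frac{\Gamma_S(a)}{a}\sim\frac1{2aS}\,\inf_{\xi\ne0}\left(a\xi+\frac{\xi}{e^\xi-1}\right).
\]
(c) For fixed $S$, as $a\to0$, $\ \Gamma_S(a)/a\sim(S-1)/\log(1/a)$.
\end{teo}

\begin{remark}[Cochran's rule]
At a risk ratio of 2, part (b) says that a fraction asymptotic to $1/S$ of the bias remains in the worst case. The familiar order $1/S^2$ thus requires more than monotonicity. By part (c), no fixed number of classes removes a fixed percentage of the bias in all ordered populations.
\end{remark}

The proof of Corollary \ref{C1} uses the rule of Example \ref{Elin}, with $\lambda$ determined by $I_T^+$. So if $I_T^+$ is known, $\lceil1/\theta\rceil$ classes reduce it to $\theta I_T^++\frac12\log2$, for any $0<\theta<1$ and any testing fraction. The next result shows that this knowledge cannot be dispensed with.

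\begin{teo}\label{T4}
Fix $0<\theta<1$ and $c>0$. Let $S^*(\pi)$ be the smallest number of classes with which a blind rule achieves $I^+\le\theta I_T^++c$ in all ordered populations with testing fraction $\pi$. As $\pi\to0$,
\[
S^*(\pi)=\frac{\log\log(1/\pi)}{\log[1/(1-\theta)]}+O(1).
\]
A deterministic rule attains this number up to the $O(1)$ term.
\end{teo}

\section{Numerical Illustrations}

It is shown in the Appendix that the graph of $\Gamma_S$ has the parametric form
\begin{equation}\label{par}
a=\frac{H+\lambda H'}{H^2},\qquad\frac{\Gamma_S(a)}a=\frac{H'}{H+\lambda H'},
\end{equation}
where $H=H_S(\lambda)$ and $H'$ is its derivative. For five classes,
\[
H=e^{4\lambda}-3\lambda e^{3\lambda}+2\lambda^2e^{2\lambda}-\lambda^3e^\lambda/6.
\]
Table \ref{tab} evaluates \eqref{par} in this case. The guaranteed fraction increases with $a$, since $\Gamma_S$ is convex and $\Gamma_S(0)=0$. Cochran's 90\% can be guaranteed only when the tested are more than six times as likely to be infected as the untested.

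\begin{table}[h]
\centering
\caption{Percentage of the bias that the best five classes are guaranteed to remove}\label{tab}
\begin{tabular}{lccccc}
\hline
$\lambda$ & 1.5 & 1.2 & 1.0 & 0.8 & 0.7\\
$a$ & 0.097 & 0.316 & 0.577 & 0.833 & 0.917\\
Risk ratio $p/p_U$ & 1.11 & 1.46 & 2.36 & 5.99 & 12.0\\
Bias removed (\%) & 58.7 & 70.5 & 80.0 & 89.5 & 93.5\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

Several extensions remain open. A first one concerns finite populations. Only the limiting bias of the reweighted estimator has been treated, and when $N$ is small the choice of classes must also take variance into account.

A second one is to impose more structure. The populations that attain the bound have either very small testing probabilities at the lower levels or a very rare disease. The exact bound when both are excluded is not determined here.

A third one is the estimation of an average treatment effect. There the same classes must correct two groups that are biased in opposite directions.

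\section*{Appendix: Proofs}

Three lemmas are needed. The first two show that choosing classes is equivalent, in the worst case, to rounding the scores $w_r$ downwards. The third solves the rounding problem. Put $y_M=z_M=0$.

For a given grouping, let $\bar z_r$ be the value of \eqref{pbar} when the prevalence is 1 at the levels $l\ge r$ and 0 elsewhere, and put
\[
d_r=\frac{1-\bar z_r/y_r}{1-\pi}.
\]
With $p_{0,-1}=0$, let also $\nu_r=(p_{0r}-p_{0,r-1})y_r/p$.

\begin{lem}\label{L1}
In an ordered population $\nu$ is a probability vector, and
\begin{equation}\label{mix}
a=\sum_r\nu_rw_r,\qquad\Delta=\sum_r\nu_rd_r.
\end{equation}
For the grouping generated by $C$, $d_r\ge\fl{w_r}_C$ for all $r$.
\end{lem}

\begin{proof}
Let $\delta_r=p_{0r}-p_{0,r-1}\ge0$. By linearity, $p=\sum_r\delta_ry_r$, $p_0=\sum_r\delta_rz_r$ and $\bar p_0=\sum_r\delta_r\bar z_r$. Dividing by $p$ gives the first claims.

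Suppose that $r$ lies in the class $\{b,\ldots,e-1\}$ of the grouping generated by $C$, and put $t=(y_r-y_e)/(y_b-y_e)\in[0,1]$. Then
\[
y_r=ty_b+(1-t)y_e,\qquad\bar z_r=tz_b+(1-t)z_e.
\]
Since $z_l/y_l$ is nonincreasing, $z_e\le(z_b/y_b)y_e$, and this also holds when $e=M$. Hence $\bar z_r/y_r\le z_b/y_b$, so that $d_r\ge w_b\ge\fl{w_b}_C=\fl{w_r}_C$.
\end{proof}

For the converse, fix $\pi\in(0,1)$ and $M\ge2$. Put $w_r=r/(M-1)$ and $x_r=1-(1-\pi)w_r$. For small $\varepsilon>0$, let $y_0=1$ and either
\[
\text{(A)}\quad y_r=1-\varepsilon^{M-r}\qquad\text{or}\qquad\text{(B)}\quad y_r=\varepsilon^r,\qquad 1\le r\le M-1.
\]
Two designs are then defined by
\begin{equation}\label{des}
z_r=x_ry_r,\qquad\rho_r=z_r-z_{r+1},\qquad\pi_r=\pi\,\frac{y_r-y_{r+1}}{\rho_r}.
\end{equation}

\begin{lem}\label{L2}
Let $\eta>0$. For all sufficiently small $\varepsilon$, both designs have the following properties.

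(a) The $\pi_r$ satisfy \eqref{ord}, the testing fraction is $\pi$, and the scores are the given $w_r$. In design (B), $\pi_0\ge\pi-\eta$.

(b) For every grouping there is a set $C\subset\{w_0,\ldots,w_{M-1}\}$ with $|C|\le S-1$ such that $d_r\le\fl{w_r}_C+\eta$ for all $r$.

(c) Every probability vector $\nu$ and every $0<p\le y_{M-1}$ arise from some ordered population with this design.
\end{lem}

\begin{proof}
In both designs $\sum_r\rho_r=1$, $\sum_r\rho_r\pi_r=\pi$, $\tilde\rho_r=y_r-y_{r+1}$ and $\pi_{M-1}=1$. The scores are correct by \eqref{w}. Limits below are taken as $\varepsilon\to0$, and they are uniform over the finitely many groupings.

In design (A), $\tilde\rho_r\sim\varepsilon^{M-1-r}$, and $\rho_r\to(1-\pi)/(M-1)$ for $r<M-1$. So the $\pi_r$ are eventually increasing, and the tested members of each class concentrate on its highest level. Therefore $y_r\to1$, and $1-\bar z_r$ tends to the limiting mass of the classes whose highest level is below $r$. If there are no such classes, $d_r\to0$. Otherwise, let $t<r$ be the largest of their highest levels. These classes lie in $\{0,\ldots,t\}$, whose mass tends to $(1-\pi)w_{t+1}$, and $w_{t+1}\le w_r$. Thus (b) holds with $C$ consisting of the $w_{t+1}$ for which $t<M-1$ is the highest level of a class.

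In design (B), $\tilde\rho_r\sim\varepsilon^r$ and $\rho_r\sim x_r\varepsilon^r$. So $\pi_r\to\pi/x_r$, which increases strictly from $\pi$ to 1. Let $B(l)$ be the class of level $l$ and $b(l)$ its lowest level. Then $\rho(B(l))/\tilde\rho(B(l))\to x_{b(l)}$, and
\[
\frac{\bar z_r}{y_r}=\sum_{l\ge r}\frac{\tilde\rho_l}{y_r}\,\frac{\rho(B(l))}{\tilde\rho(B(l))}\longrightarrow x_{b(r)}.
\]
Hence $d_r\to w_{b(r)}$, and (b) holds with $C$ consisting of the $w_b$ for which $b>0$ is the lowest level of a class.

For (c), take $p_{0r}=p\sum_{l\le r}\nu_l/y_l$. This is nondecreasing and at most $p/y_{M-1}\le1$.
\end{proof}

Equation \eqref{delay} is considered next. The function $G$ is nondecreasing, concave and right-continuous at 0, so it is continuous. Let $\mathcal Tf$ denote the right-hand side of \eqref{delay}, set to zero for $t<0$. The operator $\mathcal T$ preserves order and maps nondecreasing functions to nondecreasing functions. Its iterates, started from the indicator of $[0,\infty)$, therefore decrease to a solution $f_g$ that is nondecreasing, and continuous on $[0,\infty)$. By induction over the iterates,
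\begin{equation}\label{sub}
0\le\varphi\le\mathcal T\varphi\quad\Longrightarrow\quad\varphi\le f_g.
\end{equation}
In particular, $f_g$ is the largest solution.

\begin{lem}\label{L3}
Let $g$ be a guarantee and $k\ge1$ an integer.

(a) There is a random set $C$ with $|C|\le k$ and $E\fl v_C\ge g(v)$ for all $v\in[0,1]$ if and only if $f_g(k)=1$. In that case $C=\{f_g(U+j);\ 0\le j<k\}$ is such a set.

(b) If $g(v)=(v-v_*)_+/\lambda$ with $v_*,\lambda>0$, then $f_g=\min\{1,v_*h_\lambda\}$.
\end{lem}

\begin{proof}
Suppose that $f_g(k)=1$. If $v<f_g(0)=G(0)$, then $g(v)=0$ and there is nothing to prove. Otherwise $v=f_g(t)$ for some $t\in[0,k]$. The point $t'$ of $U+\mathbb Z$ in $(t-1,t]$ is uniform on that interval. Either $t'<0$ or $f_g(t')\in C$, and in both cases $\fl v_C\ge f_g(t')$. Since $g(G(x))\le x$,
\[
E\fl v_C\ge\int_{t-1}^tf_g\ge g(f_g(t))=g(v).
\]

Conversely, let $C$ be any random set as in (a), and put $n(x)=E|C\cap[0,x]|$. Define $\varphi(t)=0$ for $t<0$ and
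\[
\varphi(t)=\inf\{x\in[0,1];\ n(x)>t\},\qquad t\ge0,
\]
with $\inf\emptyset=1$. Then $\varphi(k)=1$. By right-continuity of $n$, $\varphi(s)>x$ whenever $0\le x<1$ and $s>n(x)$.

Take $t\ge0$ and $0\le v<\varphi(t)$, so that $n(v)\le t$. The event $\fl v_C>x$ requires a point of $C$ in $(x,v]$. Hence, for $0\le x<1$,
\[
P(\fl v_C>x)\le\min\{1,(t-n(x))_+\}\le\int_{t-1}^t\mathbf 1\{\varphi(s)>x\}\,ds.
\]
Integrating over $x$ gives $g(v)\le\int_{t-1}^t\varphi$, that is, $v\le\mathcal T\varphi(t)$. So $\varphi\le\mathcal T\varphi$, and \eqref{sub} yields $f_g(k)\ge\varphi(k)=1$.

In (b), $G(x)=\min\{1,v_*+\lambda x\}$. Iterating $f_g(t)\le v_*+\lambda\int_{t-1}^tf_g$ gives $f_g\le v_*h_\lambda$, since the remainder after $n$ steps is at most $(\lambda t)^n/n!$. On the other hand, $\min\{1,v_*h_\lambda\}$ solves \eqref{delay} until it reaches 1. It continues to do so afterwards, because its integral over $(t-1,t)$ is nondecreasing.
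\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
If $f_g(S-1)=1$, then Lemmas \ref{L1} and \ref{L3} and Jensen's inequality give
\[
E\Delta\ge\sum_r\nu_rg(w_r)\ge g(a).
\]

Conversely, suppose that a blind rule satisfies $E\Delta\ge g(a)$. For each $M$, apply it to design (A), with $\varepsilon\le1-p$ so small that Lemma \ref{L2} holds for $\eta=1/M$. Lemma \ref{L2}(b) turns the random grouping into a random set $C_M$, whose law does not depend on the prevalences. Taking $\nu$ to be the point mass at $r$ in Lemma \ref{L2}(c) gives $a=w_r$ and $\Delta=d_r$. Therefore
\[
E\fl{w_r}_{C_M}\ge g(w_r)-1/M\quad\text{for all }r.
\]
Since $\fl v_C$ is nondecreasing in $v$ and $g$ is continuous, $\liminf_ME\fl v_{C_M}\ge g(v)$ for every $v\in[0,1]$.

Pad $C_M$ with zeros to a vector in $[0,1]^{S-1}$, and let $C$ be a weak limit along a subsequence. The map $c\mapsto\max_jc_j\mathbf 1\{c_j\le v\}$ is bounded and upper semicontinuous, so the portmanteau theorem gives
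\begin{equation}\label{lim}
E\fl v_C\ge g(v),\qquad v\in[0,1].
\end{equation}
Lemma \ref{L3}(a) completes the proof. Note that only the continuity of $g$ was used to obtain \eqref{lim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Lemmas \ref{L1} and \ref{L3}, with $v_*=1/H_S(\lambda)$, give \eqref{lin} for every $\lambda$. The best of the finitely many interval groupings does at least as well as each of these averages. This proves (a).

For (b), let $m=1/(M-1)$ and $w_r=rm$. Put
\[
V_M=\min_\nu\max_C\sum_r\nu_r\fl{w_r}_C,
\]
where $\nu$ ranges over probability vectors with $\sum_r\nu_rw_r=a$, and $C$ over sets of at most $S-1$ of the points $w_r$. It will be shown that
\begin{equation}\label{VM}
V_M\le\Gamma_S(a)+\frac m{1-a}.
\end{equation}
Since $\Gamma_S(a)\ge0$, it may be assumed that $V_M>0$. By the minimax theorem there is a random set $C$ such that $\phi(v)=E\fl v_C$ satisfies $\min_\nu\sum_r\nu_r\phi(w_r)=V_M$. This minimum is the value at $a$ of the greatest convex minorant of the points $(w_r,\phi(w_r))$. A supporting line at $a$ gives $\alpha$ and $\beta$ with
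\[
\alpha a-\beta=V_M,\qquad\phi(w_r)\ge\alpha w_r-\beta\quad\text{for all }r.
\]
The case $w_r=0$ shows that $\beta\ge0$, and hence $\alpha>0$. The case $w_r=1$ shows that $\alpha(1-a)\le1$.

Because $\phi$ is nonnegative and nondecreasing, $\phi(v)\ge\alpha(v-v_*)_+$ on all of $[0,1]$, where $v_*=m+\beta/\alpha$. Lemma \ref{L3} with $\lambda=1/\alpha$ then forces $v_*\ge1/H_S(\lambda)$. Consequently
\[
V_M=\frac{a-v_*}\lambda+\alpha m\le\Gamma_S(a)+\frac m{1-a},
\]
which is \eqref{VM}.

Now choose $M$ with $m/(1-a)\le\eta/2$, and a minimizing $\nu$. Apply Lemma \ref{L2} with $\eta/2$ in place of $\eta$. By \eqref{mix}, the resulting population has the required value of $a$, and all its groupings have $\Delta\le V_M+\eta/2$. Design (A), with $\varepsilon\le1-p$, accommodates any prescribed $p<1$. Design (B) gives the last statement.
\end{proof}

\begin{proof}[Proof of \eqref{par}]
Consider the pairs $\alpha,\beta>0$ for which some random set of at most $S-1$ points has $E\fl v_C\ge\alpha v-\beta$ on $[0,1]$. They form a convex set, since random sets can be mixed. By Lemma \ref{L3}, this set is $\{\beta\ge\beta(\alpha)\}$, where $\beta(\alpha)=\alpha/H_S(1/\alpha)$. So $\beta(\cdot)$ is convex, and the supremum in $\Gamma_S(a)=\sup_\alpha[\alpha a-\beta(\alpha)]$ is attained wherever $\beta'(\alpha)=a$. With $\lambda=1/\alpha$, this is \eqref{par}.
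\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
If $I_T^+=0$, a single class will do. Otherwise let $\mu=e^{-I_T^+}<1$ and $H=H_S(\lambda)$. Since $(1-\pi)a=1-\mu$, inequality \eqref{lin} gives
\begin{equation}\label{psi}
e^{I^+}\le\frac1\lambda+\frac{\psi(\lambda)}\mu,\qquad\psi(\lambda)=1-\frac1\lambda+\frac1{\lambda H}.
\end{equation}
This holds for the rule of Example \ref{Elin}, and therefore for the best interval grouping.

For $S=2$, choose $\lambda$ with $\mu=1-(1+\lambda)e^{-\lambda}$. The bound \eqref{psi} becomes $(1-e^{-\lambda})/\mu$. This is at most $\sqrt{2/\mu}$, because
\[
2\mu-(1-e^{-\lambda})^2=2e^{-\lambda}(\sinh\lambda-\lambda)\ge0.
\]

For general $S$, let $\tau=\min\{n;\ U_1+\cdots+U_n>S-1\}$. Then $\tau\ge S$, $P(\tau=S)=1/S!$ and $H=\sum_n\lambda^nP(\tau>n)$. For $\lambda<1$ it follows that $(1-\lambda)H=1-E\lambda^\tau$, so
\begin{equation}\label{tau}
\psi(\lambda)=E\lambda^{\tau-1}/H.
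\end{equation}
Take $S\ge3$ and $\lambda=\mu^{1/S}$. Then \eqref{psi} and \eqref{tau} yield
\[
e^{I^+-I_T^+/S}\le1+\frac{E\lambda^{\tau-S}}H\le1+\frac{1+5\lambda}{6(1+\lambda+\lambda^2)}\le\frac75<\sqrt2,
\]
where the third inequality amounts to $12\lambda^2-13\lambda+7\ge0$. The sharpness claims follow from Theorem \ref{T3}(a), whose constant term equals $\frac12\log2$ when $S=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(a) Let $\mu=e^{-I}$. Then
\[
e^{\Phi_S(I)}=\frac{1-\Gamma_S(1-\mu)}{\mu}=\inf_{\lambda>0}\left[\frac1\lambda+\frac{\psi(\lambda)}\mu\right].
\]
Indeed, the upper bound is \eqref{psi}. The lower bound follows from Theorem \ref{T1}(b) as $\pi\to0$, since the convex function $\Gamma_S$ is continuous on $(0,1)$.

The function $\psi$ is continuous and positive, and tends to 1 at infinity. By \eqref{tau}, $\psi(\lambda)\sim\lambda^{S-1}/S!$ as $\lambda\to0$. The infimum is thus $O(\mu^{-1/S})$, whereas values of $\lambda$ bounded away from zero give at least a constant times $1/\mu$. So, as $\mu\to0$, the infimum is asymptotic to
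\[
\min_{\lambda>0}\left[\frac1\lambda+\frac{\lambda^{S-1}}{S!\,\mu}\right]=\frac S{S-1}\left(\frac{S-1}{S!\,\mu}\right)^{1/S}.
\]

(b) Write $\lambda\ne1$ as $\gamma/(1-e^{-\gamma})$ with $\gamma\ne0$, and put $q(t)=(e^{\gamma t}-1)/(\lambda-1)$. Both $q(t)$ and $q(t+1)$ satisfy the integral equation of $h_\lambda$, and on $[-1,0)$ they enclose $h_\lambda=0$. Gr\"onwall's inequality, applied to the negative parts of the two differences, gives $q(t)\le h_\lambda(t)\le q(t+1)$ for $t\ge0$. Since
\[
a-\Gamma_S(a)=\inf_\lambda\left[a\left(1-\frac1\lambda\right)+\frac1{\lambda H_S(\lambda)}\right],
\]
it follows that $D_S\le a-\Gamma_S(a)\le D_{S-1}$, where
\[
nD_n=\inf_{\gamma\ne0}\frac{1-1/\lambda}\gamma\,\chi(n\gamma),\qquad\chi(\xi)=a\xi+\frac\xi{e^\xi-1}.
\]
Now $\chi(\xi)\ge\min(a,1-a)|\xi|$, so the expression being minimized tends to infinity with $n$, uniformly for $\gamma$ bounded away from zero. Also $(1-1/\lambda)/\gamma\to1/2$ as $\gamma\to0$. Hence $nD_n\to\frac12\inf\chi$, which is positive.

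(c) By \eqref{H}, $H_S(\lambda)\sim e^{(S-1)\lambda}$ as $\lambda\to\infty$. The ratio in \eqref{Gamma} is at most $a/\lambda$, and it is positive only if $H_S(\lambda)>1/a$. This gives the upper bound. The choice $(S-1)\lambda=\log(1/a)+\log\log(1/a)$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $L=\log(1/\pi)$ and $K=1/(1-\theta)$. The increasing map $\iota(v)=-\log[1-(1-\pi)v]$ takes $[0,1]$ onto $[0,L]$, and $\iota(a)=I_T^+$. Write $\iota_r=\iota(w_r)$, and use the notation $\fl{\cdot}_T$ also for sets $T\subset[0,L]$.

For the upper bound, put $t_0=0$ and $t_{j+1}=K(t_j+c)$, so that $t_j=c(K^j-1)/\theta$. Let $S$ be the first index with $t_S\ge L$. Then $S=\log L/\log K+O(1)$. The set $T=\{t_1,\ldots,t_{S-1}\}$ satisfies $\fl t_T\ge(1-\theta)t-c$ on $[0,L]$. For the grouping generated by $\iota^{-1}(T)$, Lemma \ref{L1} and Jensen's inequality give
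\[
\frac{\bar p_0}p\le\sum_r\nu_re^{-\fl{\iota_r}_T}\le e^c\Big(\sum_r\nu_re^{-\iota_r}\Big)^{1-\theta}=e^{c-(1-\theta)I_T^+}.
\]
This says that $I^+\le\theta I_T^++c$.

For the lower bound, a blind rule with this property satisfies $E\Delta\ge g(a)$ for the continuous function
\[
g(a)=\frac{1-e^{c-(1-\theta)\iota(a)}}{1-\pi}.
\]
By \eqref{lim}, there is then a random set $T=\iota(C)$ of at most $S-1$ points with
\[
Ee^{-\fl t_T}\le e^{c-(1-\theta)t},\qquad0\le t\le L.
\]
Put $s_0=0$ and $s_j=K(s_{j-1}+c+j)$. If $s_j\le L$, Markov's inequality gives
\[
P(\fl{s_j}_T\le s_{j-1})\le e^{s_{j-1}+c-(1-\theta)s_j}=e^{-j}.
\]
So $T$ meets $(s_{j-1},s_j]$ with probability at least $1-e^{-j}$. These intervals are disjoint. With $J=\max\{j;\ s_j\le L\}$, it follows that $S-1\ge E|T|\ge J-1$. Finally,
\[
s_j=K^j\sum_{i=1}^j(c+i)K^{1-i}=O(K^j),
\]
so that $J\ge\log L/\log K-O(1)$.
\end{proof}

\begin{thebibliography}{99}

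\bibitem[Carrasco et al.(2018)]{CEtAl18}
V. Carrasco, V. Farinha Luz, N. Kos, M. Messner, P. Monteiro and H. Moreira. Optimal selling mechanisms under moment conditions. \emph{Journal of Economic Theory}, 177:245--279, 2018.

\bibitem[Cochran(1968)]{C68}
W. G. Cochran. The effectiveness of adjustment by subclassification in removing bias in observational studies. \emph{Biometrics}, 24:295--313, 1968.

\bibitem[Dembski and Marks(2009)]{DM09}
W. A. Dembski and R. J. Marks II. Conservation of information in search: measuring the cost of success. \emph{IEEE Transactions on Systems, Man, and Cybernetics A}, 39:1051--1061, 2009.

\bibitem[Erlang(1909)]{E09}
A. K. Erlang. The theory of probabilities and telephone conversations. \emph{Nyt Tidsskrift for Matematik B}, 20:33--39, 1909.

\bibitem[H\"ossjer et al.(2022)]{HDZR22}
O. H\"ossjer, D. A. D\'{\i}az-Pach\'on, C. Zhao and J. S. Rao. Active information, missing data and prevalence estimation. arXiv:2206.05120, 2022.

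\bibitem[Jin and Li(2026)]{JL26}
Y. Jin and Y. Li. Coarse price discrimination. arXiv:2611.29933, 2026.

\bibitem[Madow(1949)]{M49}
W. G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20:333--354, 1949.

\bibitem[Myers and Louis(2007)]{ML07}
J. A. Myers and T. A. Louis. Optimal propensity score stratification. Working Paper 155, Department of Biostatistics, Johns Hopkins University, 2007.

\bibitem[Ogburn and VanderWeele(2013)]{OV13}
E. L. Ogburn and T. J. VanderWeele. Bias attenuation results for nondifferentially mismeasured ordinal and coarsened confounders. \emph{Biometrika}, 100:241--248, 2013.

\bibitem[Rosenbaum and Rubin(1984)]{RR84}
P. R. Rosenbaum and D. B. Rubin. Reducing bias in observational studies using subclassification on the propensity score. \emph{Journal of the American Statistical Association}, 79:516--524, 1984.

\bibitem[Wang and Zhou(2016)]{WZ16}
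L. Wang and X.-H. Zhou. Robust estimation of propensity score weights via subclassification. arXiv:1602.06366, 2016.

\bibitem[Zhang and Lee(2024)]{ZL24}
J. Zhang and J. Lee. A general condition for bias attenuation by a nondifferentially mismeasured confounder. arXiv:2409.12928, 2024.

\end{thebibliography}

\end{document}
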